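\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\MMS}{\mathit{MMS}^{\mathit{adapt}}}

\title{A Short Impossibility Proof for Adaptive Maxi-Min Shares\\ in Binary Perpetual Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary perpetual voting, $n$ agents face a sequence of YES/NO decisions. An agent's adaptive maxi-min share ($\MMS$) is the number of decisions she can secure by splitting them into $n$ bundles, after which an adversary hands each bundle to a different agent to decide. Gafni and Golan introduced this share and showed, using a multi-stage adversary, that no online algorithm guarantees it for $n\geq 7$. We give a short counting proof of a stronger statement. For every $n\geq 6$, we exhibit one instance with $3n$ decisions in which no outcome gives all agents their share. Thus, for $n\geq 6$, the guarantee is impossible even offline.
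\end{abstract}

\section{Introduction}

A group that votes on many issues can be fair in a way that a single vote does not allow: a member who loses today can win tomorrow. How many wins may each member demand? Gafni and Golan \cite{GG} propose an answer, the adaptive maxi-min share, which takes into account how often the member agrees with the others. They guarantee it online for three agents and offline for four. Their main impossibility result \cite[Theorem~3.3]{GG} is that no online algorithm guarantees it for seven or more agents.

Their proof builds the instance in response to the algorithm. It forces two decisions in favor of a minority, solves a system of inequalities after each to account for the decisions made along the way, and finishes with an inductive cascade of further forced decisions. This raises two questions. Is there a direct argument? And does the impossibility depend on the algorithm's ignorance of the future?

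\subsection{Our Approach}

We fix the whole instance in advance, with $n$ decisions on each of three topics. The proof consists of two observations:

\begin{enumerate}
\item An agent who supports everything and an agent who opposes everything can both get their shares only if exactly eight decisions pass.
\item If eight decisions pass, then at most two pass on some topic. That is too few for the agent who supports just this topic.
\end{enumerate}

Each observation is verified by writing down one partition and adding up what the agents do with its bundles.

\subsection{Our Results}

Section~\ref{sec:prelim} recalls the definitions. In Section~\ref{sec:main}, we prove that $\MMS$ outcomes need not exist for any $n\geq 6$ (Theorem~\ref{thm:main}). The proof uses only the definitions. The online impossibility for all $n\geq 7$ follows at once (Corollary~\ref{cor:online}). Gafni and Golan single out existence for $n\geq 5$ as their main open question, and our theorem answers it for every such $n$ except $n=5$.

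\subsection{Related Work}

\textit{Perpetual Voting.} The framework is due to Lackner \cite{Lackner}; see also Lackner and Maly \cite{LM}. Lackner shows that his perpetual lower quota cannot always be met. That quota is more demanding than $\MMS$ \cite[Section~2.1]{GG}, so his result does not imply ours. The closest work is \cite{GG}, and we know of no other earlier proof of its impossibility theorem. We reuse two ideas from its balancing stages. Placing one decision of each type in every bundle neutralizes the adversary, and the shares of opposing agents can determine exactly how many decisions pass.

\textit{Maxi-Min Shares.} Budish \cite{Budish} introduced the share for indivisible goods. Conitzer, Freeman and Shah \cite{CFS} state a version for public decisions in which the agent counts only the bundle that she decides herself. For goods, Kurokawa, Procaccia and Wang \cite{KPW} and Feige, Sapir and Tauber \cite{FST} prove non-existence by arranging the items in a matrix that different agents partition in different ways. Our instance follows this general pattern, but uses neither their valuations nor their results.

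\section{Preliminaries}
\label{sec:prelim}

The model and the share are those of \cite{GG}.

\begin{definition}
An instance with $n$ agents and $m$ decisions is a matrix $M\in\{0,1\}^{n\times m}$ with rows $M_1,\ldots,M_n$. Agent $i$ \emph{supports} decision $k$ if $M_i[k]=1$, and \emph{opposes} it otherwise. An \emph{outcome} is a vector $A\in\{0,1\}^m$, and decision $k$ \emph{passes} if $A[k]=1$. The utility of agent $i$ is
\[
u_i(A)=\bigl|\{k : A[k]=M_i[k]\}\bigr|.
\]
An algorithm is \emph{online} if it chooses $A[k]$ using only the first $k$ columns of $M$.
\end{definition}

\begin{definition}[$\MMS$]
The \emph{adaptive maxi-min share} of agent $i$ is
\[
\MMS_i=\max_{X_1,\ldots,X_n}\ \min_{\sigma\in S_n}\ \sum_{j=1}^n \bigl|\{k\in X_j : M_{\sigma(j)}[k]=M_i[k]\}\bigr|,
\]
where $X_1,\ldots,X_n$ ranges over the partitions of the decisions into $n$ possibly empty bundles, and $S_n$ is the set of permutations of the agents. We call $A$ an \emph{$\MMS$ outcome} if $u_i(A)\geq\MMS_i$ for every $i$.
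\end{definition}

The sum is the utility of agent $i$ when each bundle $X_j$ is decided by agent $\sigma(j)$. Every agent decides exactly one bundle. To prove $\MMS_i\geq b$, it suffices to give one partition for which every assignment $\sigma$ leaves agent $i$ with utility at least $b$.

\section{Non-Existence of Adaptive MMS in Offline and Online Settings}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every $n\geq 6$, there is an instance with $n$ agents and $3n$ decisions that has no $\MMS$ outcome.
\end{theorem}

In the construction, all agents but one vote according to the topic alone. If every bundle holds one decision per topic, it makes no difference which bundles these agents receive. The remaining agent, number $5$, is the only one whose bundle we have to examine.

\begin{proof}
There are $n$ \emph{sessions}, numbered cyclically modulo $n$, and three \emph{topics}. Session $j$ consists of one decision $(r,j)$ on each topic $r\in\{1,2,3\}$. Mark one decision in every session, so that cyclically consecutive sessions have their marks on different topics. For instance, alternate between topics $1$ and $2$ in sessions $1,\ldots,n-1$, and use topic $3$ in session $n$. The preferences are as follows:
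\begin{itemize}
\item Agent $r\in\{1,2,3\}$ supports exactly the decisions on topic $r$.
\item Agent $4$ supports every decision.
\item Agent $5$ supports exactly the unmarked decisions.
\item Agents $6,\ldots,n$ oppose every decision.
\end{itemize}
Suppose that $A$ is an $\MMS$ outcome.

\medskip
\noindent\textit{Stage I: Exactly eight decisions pass.}
\smallskip

Take the sessions as the bundles. Under any assignment, agents $1,2,3$ pass one decision each, agent $4$ passes three, agent $5$ passes two, and the others pass none. So eight decisions pass and $3n-8$ fail, which gives
\[
\MMS_4\geq 8 \qquad\text{and}\qquad \MMS_6\geq 3n-8.
\]
Since $u_4(A)$ counts the decisions that pass and $u_6(A)$ counts those that fail, $A$ passes exactly eight decisions.

\medskip
\noindent\textit{Stage II: One of agents $1,2,3$ gets less than her share.}
\smallskip

On some topic $r$, the outcome $A$ passes at most two decisions. It then passes at least six of the $2n$ decisions on the other topics, so
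\[
u_r(A)\leq 2+(2n-6)=2n-4.
\]
Let agent $r$ shift her own topic by one session, forming the partition
\[
Y_j=\{(r,j+1)\}\cup\{(s,j): s\neq r\},\qquad j=1,\ldots,n.
\]
Agent $5$ agrees with her at least once in every $Y_j$. Indeed, if the mark of session $j$ is on a topic $s\neq r$, then both oppose $(s,j)$. If it is on topic $r$, then $(r,j+1)$ is unmarked, and both support it.

Each $Y_j$ has one decision per topic. Within it, agent $r$ therefore agrees three times with herself, once with each of the other two agents in $\{1,2,3\}$, once with agent $4$, and twice with each of agents $6,\ldots,n$. Adding the agreement with agent $5$, we obtain
\[
\MMS_r\ \geq\ 3+2\cdot 1+1+2(n-5)+1\ =\ 2n-3\ >\ u_r(A),
\]
a contradiction.
\end{proof}

\begin{corollary}
\label{cor:online}
For every $n\geq 6$, no algorithm guarantees $\MMS$, whether it is online or offline, deterministic or randomized. In particular, no online algorithm guarantees $\MMS$ for any $n\geq 7$, which is Theorem~3.3 of \cite{GG}.
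\end{corollary}

\begin{proof}
Present the decisions of Theorem~\ref{thm:main} in any order. Every possible output leaves some agent below her share.
\end{proof}

\begin{example}
For $n=6$, with the decisions grouped by session, the instance is
\[
M=\begin{bmatrix}
100 & 100 & 100 & 100 & 100 & 100\\
010 & 010 & 010 & 010 & 010 & 010\\
001 & 001 & 001 & 001 & 001 & 001\\
111 & 111 & 111 & 111 & 111 & 111\\
011 & 101 & 011 & 101 & 011 & 110\\
000 & 000 & 000 & 000 & 000 & 000
\end{bmatrix}.
\]
Agents $4$ and $6$ need utilities of at least $8$ and $10$, so eight of the $18$ decisions must pass. After agent $1$ shifts her topic, the fifth row reads $111,\,001,\,111,\,001,\,111,\,010$. Each of these triples agrees with her preference $100$ in one place, and her share is at least $9$. With eight decisions passing, she reaches $9$ only if at least three are on her topic. Agents $2$ and $3$ likewise need three each, and eight decisions cannot satisfy all of them.
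\end{example}

\section{Discussion}

For six or more agents, $\MMS$ can be unattainable even when all preferences are known in advance. Offline existence for $n\leq 4$ is shown in \cite{GG}. Our construction uses six distinct preference vectors, so it leaves existence for $n=5$ open.

The shortfall that we prove is a single decision, and it does not rule out good approximations. The question raised in \cite{GG} of how well $\MMS$ can be approximated, online or offline, is not settled by our argument.

\end{document}
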